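# MODEL SIZE AND FORCE CALLS IN CORRECTED BOLTZMANN SAMPLING: WORST-CASE BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Importance weights and Metropolis tests keep a learned sampler exact for every value of its parameters. We ask how far training can then reduce the number of force evaluations. The sampler may have any architecture. It holds $S$ bits of parameters, chosen with full knowledge of the target, and accesses a $d$-dimensional energy through $q$ value-and-gradient calls per sample. For $S$ polynomial in $d$ and $q$ below a constant multiple of $d$, we show that some strongly log-concave target with condition number at most 3 forces dissipated work $\Omega(d/q)$ at every parameter value. Under the same budget, every exact Markov kernel on configurations has flow $e^{-\Omega(d/q)}$ between some pair of such regions with comparable masses. For centered Gaussian targets with the same Hessian bounds, we locate the size at which learning begins to help. When $(S+1)q^2\le cd^2$, the optimal worst-case dissipation is $\Theta(d/q)$, and an untrained path attains it. A new path with an $m$-dimensional momentum uses $O(m^2\log d)$ bits and $O((d/m)\log^2d)$ calls and dissipates at most $d^{-2}$. The Gaussian threshold is therefore $Sq^2\approx d^2$, up to logarithmic factors. The lower bounds are worst-case statements and do not apply to a fixed, explicitly known lattice action.

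## 1 INTRODUCTION

A corrected sampler separates validity from training. Work identities give unbiased weights for annealed and learned paths (Jarzynski, 1997; Neal, 2001; Wu et al., 2020), and forward–backward paths give exact Markov updates (Neal, 1996; Chen et al., 2026). Neural Non-Equilibrium Hamiltonian Monte Carlo (NHMC) uses one recorded work for both purposes and relates it to the probability flow between regions (Anonymous, 2026). That analysis leaves open how small training can make the work, and how large it can make the flow, at a given cost. In lattice experiments, the dissipation of stochastic normalizing flows scales with volume divided by path length, and training improves the prefactor (Bulgarelli et al., 2025). It is natural to ask whether a better architecture could remove this scaling.

Earlier lower bounds do not answer this question. Torpid-mixing results concern particular tempering chains (Woodard et al., 2009). Query lower bounds are known for log-concave sampling (Chewi et al., 2023) and for partition-function estimation from sampled energies (Kolmogorov, 2018; Guo et al., 2026). The closest result is that of Ge et al. (2020): estimating a well-conditioned log-concave normalizer to constant accuracy takes $d^{1-o(1)}$ queries. In these query bounds the algorithm knows only the class of the target. A trained model has already seen the target and could store its normalizer in a few bits.

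We prove lower bounds that survive arbitrary training. They rest on the requirement that a correction stay valid when its parameters are wrong, which prevents it from trusting a stored normalizer. They apply to flows with tractable Jacobians, diffusion and Hamiltonian paths, and particle methods. For polynomial-size models on well-conditioned log-concave targets, the worst-case work is at least of order $d/q$, and the worst-case inter-region flow is exponentially small in $d/q$.

The proof uses three familiar tools: Gaussian conditioning under adaptive queries (Simchowitz et al., 2018), the change of measure of Chapman & Robbins (1951), and repetition followed by a union bound, as in Merlin–Arthur arguments (Babai, 1985; Gur & Rothblum, 2018). The additional step contracts the target toward the smallest admissible perturbation that explains the observed forces.

For Gaussian targets, we match the resulting size threshold up to logarithms. Peng & Gao (2024) observed that a learned $d\times d$ reverse covariance can remove the noise from a perturbed flow. Our path collects the whole volume change in an $m$-dimensional momentum, so that an $m\times m$ matrix suffices. It is built from additive couplings (Dinh et al., 2014) and the Whitehead factorization of $\operatorname{diag}(X,X^{-1})$ into shears (Milnor, 1971).

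## 2 Exact Samplers with Trained Parameters

An energy is a $C^1$ function $E:\mathbb R^d\to\mathbb R$ with $Z=\int e^{-E}<\infty$, and $\pi=e^{-E}/Z$. We use the classes

$$\mathcal C=\{E\text{ smooth}:\tfrac12I\preceq\nabla^2E\preceq\tfrac32I\},\qquad \mathcal G=\{E\in\mathcal C:E(x)=\tfrac12x^\top Ax+\text{const}\}. \tag{1}$$

A two-region target is a pair $(E_-,E_+)$ on $\{-,+\}\times\mathbb R^d$, with masses $\pi_\pm=Z_\pm/(Z_-+Z_+)$. The sampler may change the label freely, so finding the regions is not part of the problem. Throughout, $c$ and $C$ are positive absolute constants, and $\varphi$ is the standard Gaussian density in the relevant dimension.

### 2.1 Calls, parameters, and exactness

A *call* returns the energy and its gradient at a chosen configuration. An *$(S,q)$-sampler* is a family of at most $2^S$ measurable randomized algorithms, indexed by $\theta$, each making at most $q\ge1$ adaptive calls. The family does not depend on the target. Other computation is free. Training may select $\theta$ by any rule, with complete knowledge of the target.

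A *weighted sampler* returns a point $X$ and a weight $w\ge0$. It is *exact* on a class if

$$\mathbb E[wO(X)]=\int O(x)e^{-E(x)}dx \tag{2}$$

for every bounded observable $O$, every $E$ in the class, and every $\theta$. For NHMC, $w=e^{-W}$ with $W$ the recorded work.

A *kernel sampler* maps the current configuration to the next. It is exact on a class if, for every $\theta$, it preserves each two-region target whose energies lie in that class. Reversibility is not required.

### 2.2 Work, overlap, and inter-region flow

For a weighted sampler, define the dissipation and overlap by

$$D_\theta=\mathbb E[-\log w]+\log Z,\qquad B_\theta=\mathbb E\sqrt{w/Z}. \tag{3}$$

For path weights, $D_\theta$ is the Kullback–Leibler (KL) divergence between the forward and reverse path laws. If $w'$ is an independent copy of $w$, then

$$D_\theta\ge-2\log B_\theta,\qquad \frac{Z^2}{\mathbb Ew^2}\le B_\theta^2,\qquad \frac{\mathbb E\min(w,w')}{Z}\le B_\theta^2. \tag{4}$$

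These follow from Jensen's inequality, from $\mathbb Ew\le(\mathbb E\sqrt w)^{2/3}(\mathbb Ew^2)^{1/3}$, and from $\min(w,w')\le\sqrt{ww'}$, respectively. The second quantity is the population effective sample size (ESS) fraction. The third is the stationary acceptance of independence Metropolis–Hastings on weighted samples.

For a kernel sampler, $F_\theta$ denotes the stationary joint probability of a transition from $-$ to $+$. Stationarity gives $F_\theta\le\min(\pi_-,\pi_+)$.

## 3 Lower Bounds on Work and Inter-Region Transport

### 3.1 Log-concave targets

**Theorem 1 (Models of polynomial size).** *There is an absolute $c>0$ with the following property. Let $a\ge1$ be an integer, let $S\le d^a$ and $q\le cd/a^9$, and put $\lambda=cd/(a^9q)$.*

*(i) For every weighted $(S,q)$-sampler that is exact on $\mathcal C$, there is $E\in\mathcal C$ such that, for all $\theta$,*

$$B_\theta\le e^{-\lambda},\qquad D_\theta\ge2\lambda,\qquad Z^2/\mathbb Ew^2\le e^{-2\lambda}. \tag{5}$$

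*(ii) For every kernel $(S,q)$-sampler that is exact on $\mathcal C$, there are $E_\pm\in\mathcal C$ with $\pi_\pm\in[\frac13,\frac23]$ such that $F_\theta\le e^{-\lambda}$ for all $\theta$.*

A polynomial-size model thus needs $\Omega(d)$ calls per sample to guarantee a constant ESS fraction or a constant flow. The exponent $a$ may depend on $d$. For example, quasipolynomial size still requires $d/\operatorname{polylog}d$ calls.

Appendices A and B give the proof. The target is a Gaussian perturbed by a weak random field, which raises $\log Z$ by order $d$ for fixed $a$. Even many runs observe only a small part of this field. Shrinking the remainder by a fraction $\delta$ leaves all answers unchanged and lowers $\log Z$ by order $\delta d$. Each run carries only order $qd\delta^2$ information about this change of amplitude. Taking $\delta$ of order $1/q$ gives the exponent.

### 3.2 Gaussian targets

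A Gaussian can be stored to high accuracy in $O(d^2\log d)$ bits, so Theorem 1 cannot hold on $\mathcal G$. Its conclusion persists up to a size that depends on $q$.

**Theorem 2 (Gaussian targets below the threshold).** *There is an absolute $c>0$ such that, if $(S+1)q^2\le cd^2$, both conclusions of Theorem 1 hold with $\mathcal G$ in place of $\mathcal C$ and $\lambda=cd/q$.*

**Proposition 1 (An untrained path).** *For every $q\ge1$ there is a weighted $(0,q)$-sampler, exact for all energies, whose dissipation is at most $Cd/q$ on $\mathcal G$.*

Below the threshold, training therefore improves the worst-case dissipation by at most a constant factor. Proposition 1 uses unadjusted Langevin annealing (Wu et al., 2020) with a decreasing step size. Related Gaussian calculations appear in Zhang et al. (2021) and Apers et al. (2022). The proofs are in Appendices B.3 and C.1.

## 4 A Path with a Low-Dimensional Momentum

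### 4.1 Path construction and weight

Fix $1\le m\le d$. After appending fewer than $m$ independent standard Gaussian coordinates, we may assume $d=Jm$. The appended coordinates are auxiliary and are redrawn for each sample or transition. The parameter $\theta$ consists of an invertible $m\times m$ matrix $R$ and the index of a rotation in a fixed list. Work in the rotated coordinates, split into $J$ blocks of size $m$.

For a target in $\mathcal G$, let $A_{\le j}$ be the principal submatrix on the first $j$ blocks. The law of $x_j$ given $x_{>j}$ has covariance and mean

$$\Sigma_j=(A_{\le j}^{-1})_{jj},\qquad \mu_j(x_{>j})=-\big(A_{\le j}^{-1}A_{\le j,>j}\,x_{>j}\big)_j. \tag{6}$$

Put $b_j=|\Sigma_j^{-1/2}e_1|$. Start from $x=u\sim\mathcal N(0,I_d)$ and $p\sim\mathcal N(0,I_m)$. For $j=1,\dots,J$, apply in order

$$p\leftarrow p+\Sigma_j^{1/2}x_j,\quad x_j\leftarrow x_j-\Sigma_j^{-1/2}p,\quad p\leftarrow p+\Sigma_j^{1/2}x_j,\quad (x_j,p)\leftarrow(p,-x_j/b_j). \tag{7}$$

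The net effect is $(x_j,p)\mapsto(\Sigma_j^{1/2}x_j,\ \Sigma_j^{-1/2}p/b_j)$. Then, for $j=J,\dots,1$, apply

$$x_j\leftarrow x_j+\mu_j(x_{>j}). \tag{8}$$

The final $x$ has law $\pi$. It is independent of the final momentum $\bar p=Yp$, where $p$ is the initial momentum and $Y$ is the ordered product of the matrices $\Sigma_j^{-1/2}/b_j$. Apart from the choice of rotation, only $R\approx Y^{-1}$ has to be learned.

To implement these maps by calls, replace $A_{\le j}^{-1}$ by $\sum_{i=0}^{\ell}(I-A_{\le j})^i$. Replace $\Sigma_j^{\pm1/2}$ by its binomial series in $\frac34\Sigma_j-I$, truncated at degree $\ell$. Each product with a submatrix of $A$ is computed by padding the vector with zeros, calling $\nabla E$, and keeping the relevant blocks. Clip $b_j$ to $[\frac12,2]$. This takes $O(J\ell^2)$ calls.

The same instructions define a map $\Phi:(u,p)\mapsto(x,\bar p)$ for every energy. Each addition translates one block by a function of the others, and the $b_j$ do not depend on $(u,p)$. Hence $\Phi$ is a bijection that multiplies volume by $\prod_jb_j^{-m}$, and its inverse has the same cost. With the reverse momentum density $r(\bar p)=|\det R|\,\varphi(R\bar p)$, set

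$$w(u,p)=\frac{e^{-E(x)}\,r(\bar p)\prod_jb_j^{-m}}{\varphi(u)\varphi(p)}. \tag{9}$$

A change of variables proves (2) for every energy and every $\theta$.

### 4.2 Round-trip update

For two regions, we use the shared-bridge update of Anonymous (2026), with a change of label at the bridge. Each region $s$ has its own $\Phi_s$, $r_s$ and $w_s$. From $(s,x)$, draw $\bar p\sim r_s$ and compute $(u,p)=\Phi_s^{-1}(x,\bar p)$. Draw $p'\sim\varphi$, let $y$ be the endpoint of $\Phi_{-s}(u,p')$, and accept $(-s,y)$ with probability

$$1\wedge\frac{w_{-s}(u,p')}{w_s(u,p)}. \tag{10}$$

**Theorem 3 (Gaussian targets above the threshold).** *Let $d\ge2$ and $1\le m\le d$. There are a target-independent list of rotations, a degree $\ell$, and a finite set of matrices $R$ for which (9) and (10) define $(S,q)$-samplers, exact for all energies, with*

$$S\le Cm^2\log d,\qquad q\le C(d/m)\log^2d. \tag{11}$$

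*For every $E\in\mathcal G$, some $\theta$ gives $D_\theta\le d^{-2}$. For every pair $E_\pm\in\mathcal G$, some $\theta$ gives $F_\theta\ge(1-2/d)\min(\pi_-,\pi_+)$.*

The main difficulty is precision. A product of $J$ well-conditioned matrices can have condition number $e^{\Omega(J)}$, which would require $\Omega(J)$ bits per entry of $R$. Appendix C.2 shows that a random rotation keeps all partial products polynomially bounded.

## 5 Discussion and Conclusion

On $\mathcal G$, the optimal worst-case dissipation is $\Theta(d/q)$ when $(S+1)q^2\le cd^2$. It is at most $d^{-2}$ when $Sq^2\ge Cd^2\log^5d$, provided $S\ge C\log d$ and $q\ge C\log^2d$. Across the same window, the best guaranteed flow between regions of comparable mass rises from exponentially small in $d/q$ to nearly maximal. On $\mathcal C$, no model of polynomial size escapes the $d/q$ lower bound.

The lower bounds require that the sampler know the target only through its parameters and its calls. The hard targets have long descriptions. A local lattice action with a few couplings can be built into the architecture and is not covered. The flow bounds concern kernels that carry no information between transitions beyond $\theta$ and the configuration. Independence Metropolis–Hastings on stored paths is covered separately by (4).

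Theorem 3 uses exact arithmetic and a nonexplicit list of rotations. The list is part of the architecture, so only the index counts toward $S$. We show that good parameters exist but do not analyze gradient-based training. The logarithmic gap on $\mathcal G$, the optimal dependence on $a$, and a matching upper bound on $\mathcal C$ are not settled here.

## AI Use Statement

A language model produced the arguments and text of this manuscript. No numerical experiments were performed.

## A The Contraction Argument

Let $K\subset\mathbb R^N$ be closed and convex, and let $\Lambda:K\to\mathbb R$ be continuous and convex. Consider at most $2^S$ randomized algorithms that query an unknown $g\in\mathbb R^N$. Each makes at most $q$ calls, and a call reveals at most $n$ linear functionals of $g$. Each algorithm returns $w\ge0$ with

$$\mathbb E[w\mid g]\le e^{\Lambda(g)}\qquad\text{for every }g\in K. \tag{12}$$

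On answers incompatible with $K$, an algorithm may be extended arbitrarily. Write $B_\theta(g)=\mathbb E[(we^{-\Lambda(g)})^{1/2}\mid g]$.

**Lemma 1 (Simultaneous overlap bound).** *Let $k\ge1$ be an integer with $t:=kqn\le N$. Suppose that $0<G\le n$ and*

$$\Lambda(z)\le G\qquad\text{whenever }z\in K\text{ and }|z|^2\le7t. \tag{13}$$

*Put $\lambda_0=G^2/(128nq)$. Then, for $g\sim\mathcal N(0,I_N)$,*

$$\mathbb P\Big(g\in K,\ \Lambda(g)\ge2G,\ \max_\theta B_\theta(g)>e^{-\lambda_0}\Big)\le3\cdot2^Se^{-k\lambda_0}. \tag{14}$$

*Proof.* Fix $\theta$ and run the algorithm $k$ times with independent seeds, collectively denoted by $\omega$. Set

$$\Psi(g,\omega)=\mathbf 1_K(g)\prod_{i=1}^k\big(w_ie^{-\Lambda(g)}\big).$$

Then $\mathbb E_\omega\Psi\le1$ for every $g$, and $\mathbb E_\omega\sqrt\Psi=B_\theta(g)^k$ on $K$.

**Observed coordinates.** Fix $\omega$. Orthonormalize the queried functionals in order, and add further queries until there are exactly $t$. Let $\xi\in\mathbb R^t$ be their values and $V=V(\xi)$ their span. Write $g=g_V+g_\perp$. The weights $w_i$ are functions of $\xi$.

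Each new direction is determined by earlier answers and is orthogonal to earlier directions. By induction, if $g\sim\mathcal N(0,s^2I_N)$, then $\xi\sim\mathcal N(0,s^2I_t)$, and $g_\perp$ given $\xi$ is $\mathcal N(0,s^2I)$ on $V^\perp$.

**A small vector with the same answers.** When the closed convex set $K_\xi=\{y\in V^\perp:g_V+y\in K\}$ is nonempty, let $y_*(\xi)$ be its point of least norm. Every $y\in K_\xi$ satisfies $\langle y,y_*\rangle\ge|y_*|^2$. Under the standard Gaussian law, therefore,

$$\mathbb P(g\in K\mid\xi)\le e^{-|y_*|^2/2}.$$

Also $\mathbb P(|\xi|^2>5t)\le e^{-t}$. The event

$$\mathcal B=\{g\in K:\ |\xi|^2>5t\text{ or }|y_*|^2>2t\}$$

thus has probability at most $2e^{-t}$. Averaging over $g$ and $\omega$, Cauchy–Schwarz gives

$$\mathbb E[\sqrt\Psi\,\mathbf 1_{\mathcal B}]\le\sqrt2\,e^{-t/2}. \tag{15}$$

**Contraction.** Let $y_0=y_*$ if $K_\xi$ is nonempty and $|y_*|^2\le2t$, and let $y_0=0$ otherwise. Put $\delta=G/(16nq)\le1/16$ and $s=1-\delta$, and define

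$$g'=g_V+sg_\perp+\delta y_0.$$

The vector $g'$ gives the same answers as $g$, and hence the same weights.

Suppose $g\in K\setminus\mathcal B$ and $\Lambda(g)\ge2G$. Then $z=g_V+y_0$ lies in $K$ and has $|z|^2\le7t$. Since $g'=(1-\delta)g+\delta z$, convexity and (13) give $g'\in K$ and $\Lambda(g')\le\Lambda(g)-\delta G$. Consequently,

$$\Psi(g,\omega)\le e^{-k\delta G}\,\Psi(g',\omega). \tag{16}$$

**Change of measure.** Let $\nu_\omega$ be the law of $g'$, and let $\mu=\mathcal N(0,s^2I_N)$. Under $\nu_\omega$, $\xi$ is standard Gaussian, and the orthogonal component given $\xi$ is $\mathcal N(\delta y_0,s^2I)$. Gaussian integration yields

$$\mathbb E_\mu\Big(\frac{d\nu_\omega}{d\mu}\Big)^2\le\Big(\frac{s^4}{2s^2-1}\Big)^{t/2}e^{2t\delta^2/s^2}\le e^{8t\delta^2}. \tag{17}$$

The last step uses $s^4/(2s^2-1)=1+(1-s^2)^2/(2s^2-1)\le1+8\delta^2$ and $s^2\ge1/2$. The measure $\mu$ does not depend on $\omega$, so $\mathbb E_\omega\mathbb E_\mu\Psi\le1$. Cauchy–Schwarz now gives $\mathbb E\sqrt{\Psi(g',\omega)}\le e^{4t\delta^2}$.

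Combining this with (15) and (16),

$$\mathbb E\big[B_\theta(g)^k;\ g\in K,\ \Lambda(g)\ge2G\big]\le e^{-k\delta G/2+4t\delta^2}+\sqrt2e^{-t/2}\le3e^{-2k\lambda_0}.$$

Here the first exponent equals $-2k\lambda_0$, and $2k\lambda_0\le t/2$. Markov's inequality and a union bound over $\theta$ prove (14). □

## B Proofs of the Lower Bounds

### B.1 Reduction of weights and kernels to Lemma 1

Both hard families have the form $E_g(x)=|x|^2/2-f_g(x)$, with $f_g$ linear in $g$. A call reveals $n=d+1$ linear functionals. The function

$$\Lambda(g)=\log\int e^{f_g}\varphi$$

is convex by Hölder's inequality. For each family we choose $K$, $G$, $k$ and a constant $\Lambda_*$ such that:

1. Every $g\in K$ gives an energy in the required class.
2. With probability at least $1/2$, we have $g\in K$, $\Lambda(g)\ge2G$ and $|\Lambda(g)-\Lambda_*|\le\log2$.
3. The conditions $t\le N$, $G\le n$ and (13) hold, $\lambda_0\ge\lambda$, and the right side of (14) is at most $1/4$.

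These properties imply both conclusions. For a weighted sampler, $(2\pi)^{-d/2}w$ satisfies (12). Lemma 1 then gives a target with $B_\theta\le e^{-\lambda}$ for all $\theta$, and (4) gives the rest of (5).

For a kernel sampler, take $E_+=E_g$ and $E_-=|x|^2/2-\Lambda_*$, so that $\pi_+/\pi_-=e^{\Lambda(g)-\Lambda_*}$. Draw a standard Gaussian point in region $-$ and apply the kernel once. Let $\alpha$ be the probability of reaching region $+$. Return $w=e^{\Lambda_*}$ if this happens and $w=0$ otherwise. Stationarity gives $\pi_-\alpha\le\pi_+$, which is (12). Moreover,

$$B_\theta(g)=\alpha\sqrt{\pi_-/\pi_+}=\frac{F_\theta}{\sqrt{\pi_-\pi_+}}\ge F_\theta.$$

Lemma 1 bounds the flow, and property 2 gives $\pi_\pm\in[\frac13,\frac23]$.

### B.2 Proof of Theorem 1

Let $p=4a+16$ and $N=d^p$. On the unit sphere, define the spherical $p$-spin field $H_g(v)=\langle g,v^{\otimes p}\rangle$, whose covariance is $\langle v,v'\rangle^p$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,\frac14]$ and equals one on $[\frac12,\infty)$. Set

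$$f_g(x)=\sigma\,\chi\!\Big(\frac{|x|}{\sqrt d}\Big)H_g\!\Big(\frac x{|x|}\Big),\qquad \sigma^2=\frac{c_0d}{p^4\log p},\qquad K=\{g:\|H_g\|_\infty\le C_0\sqrt{d\log p}\}. \tag{18}$$

We choose $C_0$ large, then $c_0$ small, and finally the constant $c$ of the theorem small. Since $d\ge a^9/c$, we may assume that $d$ is large, $p\le\sqrt d$, and $\sigma^2\ge8$. Take $G=\sigma^2/8$ and $k=d^a$.

**Hessian bound.** On a great circle, $H_g$ is a trigonometric polynomial of degree at most $p$. Bernstein's inequality bounds its first two derivatives by $p\|H_g\|_\infty$ and $p^2\|H_g\|_\infty$. The same bounds therefore hold for its spherical gradient and Hessian. Since $f_g$ is supported on $|x|\ge\sqrt d/4$, for $g\in K$ we obtain

$$\|\nabla^2f_g\|\le C\sigma p^2\|H_g\|_\infty/d\le CC_0\sqrt{c_0}\le\tfrac12.$$

Thus $E_g\in\mathcal C$.

**Typical targets.** By the gradient bound, $\|H_g\|_\infty$ is at most twice the maximum of $|H_g|$ on a geodesic $1/(2p)$-net. There is such a net with at most $(Cp)^d$ points, and each value of $H_g$ is standard Gaussian. Hence $\mathbb P(g\in K)\ge0.9$ for large $C_0$.

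For uniform $v$ on the sphere,

$$\mathbb Ev_1^{2j}\le(2j-1)!!\,d^{-j}. \tag{19}$$

Put $\Lambda_*=\log\mathbb Ee^{\Lambda(g)}$. The set $|x|\ge\sqrt d/2$ has Gaussian measure at least $1/2$, so $\Lambda_*\ge\sigma^2/2-\log2$. Radius and direction are independent under $\varphi$. The covariance of $f_g$ at points with directions $v,v'$ is at most $\sigma^2\langle v,v'\rangle^2$. By (19),

$$\mathbb Ee^{2(\Lambda(g)-\Lambda_*)}\le\mathbb Ee^{\sigma^2v_1^2}\le(1-2\sigma^2/d)^{-1/2}\le1.01.$$

Chebyshev's inequality gives $|e^{\Lambda(g)-\Lambda_*}-1|\le1/2$ with probability at least $0.96$. On that event, $|\Lambda(g)-\Lambda_*|\le\log2$ and $\Lambda(g)\ge\sigma^2/2-\log4\ge2G$. This proves property 2.

**Small coefficient vectors.** We have $7t=7d^aq(d+1)\le d^{a+3}\le N$. The matrix $\mathbb E[v^{\otimes p}(v^{\otimes p})^\top]$ has Frobenius norm

$$(\mathbb Ev_1^{2p})^{1/2}\le(p/d)^{p/2}\le d^{-p/4}.$$

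Thus $|z|^2\le7t$ implies $\|H_z\|_2^2\le d^{a+3-p/4}=1/d$, where the norm uses the uniform probability measure on the sphere.

If also $z\in K$, the target $\pi_z\propto e^{f_z}\varphi$ is $\frac12$-strongly log-concave. The logarithmic Sobolev inequality of Bakry & Émery (1985) then states that $D_{\rm KL}(\rho\|\pi_z)\le\mathbb E_\rho|\nabla\log(\rho/\pi_z)|^2$ for smooth densities $\rho$. Taking $\rho=\varphi$ gives

$$\Lambda(z)\le\mathbb E_\varphi f_z+\mathbb E_\varphi|\nabla f_z|^2.$$

The function $H_z$ is a sum of spherical harmonics of degree at most $p$, so $\|\nabla H_z\|_2^2\le p(p+d-2)\|H_z\|_2^2$. Therefore

$$\Lambda(z)\le\sigma\|H_z\|_2+\frac{C\sigma^2}{d}\big(\|H_z\|_2^2+\|\nabla H_z\|_2^2\big)\le\frac{\sigma}{\sqrt d}+\frac{C\sigma^2p^2}{d}\le1\le G.$$

This is (13).

Finally, $\lambda_0=G^2/(128(d+1)q)\ge c_1d/(a^9q)$ for an absolute $c_1>0$. If $c\le c_1/3$, then $\lambda_0\ge\max(\lambda,3)$. Since $k\ge\max(S,2)$, the right side of (14) is at most $3(2e^{-3})^k<1/4$. □

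### B.3 Proof of Theorem 2

Let $N=d^2$ and regard $g$ as a $d\times d$ matrix. Put

$$M_g=\frac{g+g^\top}{20\sqrt d},\qquad f_g(x)=\tfrac12x^\top M_gx,\qquad K=\{g:\|M_g\|\le\tfrac12,\ |\operatorname{tr}M_g|\le1\}.$$

Then $E_g\in\mathcal G$ on $K$. Take $G=d/4000$ and $k=\lfloor d/(400q)\rfloor$. For small $c$, the hypothesis forces $d$ to be large and $k\ge\max(1,d/(800q))$.

On $K$ we have $\Lambda(g)=-\frac12\log\det(I-M_g)$. For $|y|\le\frac12$, $y+y^2/3\le-\log(1-y)\le y+y^2$. Hence

$$-\tfrac12+\tfrac16\|M_g\|_F^2\le\Lambda(g)\le\tfrac12+\tfrac12\|M_g\|_F^2. \tag{20}$$

With probability tending to one, $\|g\|\le3\sqrt d$ and $\|M_g\|_F^2\ge d/250$. The second bound holds because $100d\|M_g\|_F^2$ is $\chi^2$ with $d(d+1)/2$ degrees of freedom. Also $\operatorname{tr}M_g\sim\mathcal N(0,1/100)$. Thus $g\in K$ and $\Lambda(g)\ge2G$ with probability at least $0.9$.

On the convex set $K$, $\Lambda$ is $\frac1{10}$-Lipschitz, since $\frac12\|(I-M_g)^{-1}\|_F\le\sqrt d$. Extend it to $\mathbb R^N$ with the same Lipschitz constant, and let $\Lambda_*$ be the mean of the extension. The Gaussian Poincaré inequality bounds its variance by $1/100$. Chebyshev's inequality completes property 2.

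Since $t\le d^2/200$, any $z\in K$ with $|z|^2\le7t$ satisfies

$$\Lambda(z)\le\frac12+\frac{|z|^2}{200d}\le\frac12+\frac{7d}{40000}\le G.$$

Finally, $\lambda_0\ge c_1d/q\ge\lambda$ and $k\lambda_0\ge c_1d^2/(800q^2)\ge3(S+1)$ for small $c$. The right side of (14) is at most $3e^{-3}<1/4$. □

## C Analysis of the Two Paths

### C.1 Proof of Proposition 1

For $q=1$, importance sampling from $\varphi$ has dissipation $O(d)$. Otherwise let $T=q-1$ and define

$$s_t=(1-t/T)^2,\qquad h_t=s_t/2,\qquad U_t=(1-s_t)E+s_t|x|^2/2.$$

Draw $x_0$ from $q_0=\mathcal N(0,\frac43I)$. For $0\le t<T$, set $x_{t+1}=x_t-h_t\nabla U_t(x_t)+\sqrt{2h_t}\,\xi_t$ with independent standard Gaussian $\xi_t$. Let $\kappa_t$ be this transition density. The weight

$$w=\frac{e^{-E(x_T)}}{q_0(x_0)}\prod_{t<T}\frac{\kappa_t(x_{t+1},x_t)}{\kappa_t(x_t,x_{t+1})}$$

is exact for every energy and uses $T+1$ calls.

For $E\in\mathcal G$, the dissipation is a sum over the eigenvalues $\alpha$ of $A$. In one eigendirection, put $\alpha_t=(1-s_t)\alpha+s_t$. The kernel $\kappa_t$ is reversible for the centered Gaussian with precision $\beta_t=\alpha_t(1-h_t\alpha_t/2)$. This formula gives $\beta_0=3/4$, $\beta_T=\alpha$ and $\beta_t\in[\frac5{16},\frac32]$.

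Write $e_t=\mathbb Ex_t^2-1/\beta_{t-1}$. By reversibility, the contribution of this direction is

$$\frac12\sum_{t=1}^T\Big[\frac{\beta_t}{\beta_{t-1}}-1-\log\frac{\beta_t}{\beta_{t-1}}+(\beta_t-\beta_{t-1})e_t\Big]. \tag{21}$$

With $j=T-t$, we have $|\beta_t-\beta_{t-1}|\le C(j+1)/T^2$. Moreover, $e_1=0$ and

$$e_{t+1}=(1-h_t\alpha_t)^2\big(e_t+\beta_{t-1}^{-1}-\beta_t^{-1}\big),\qquad |e_{t+1}|\le\Big(1-\frac{j^2}{4T^2}\Big)|e_t|+\frac{C_1(j+1)}{T^2}.$$

For $j\ge1$ we have $4j^2\ge(j+1)^2$, so induction gives $|e_t|\le16C_1/(T-t+1)$. Each term of (21) is therefore $O(T^{-2})$. Summing over times and directions gives dissipation at most $Cd/T$. □

### C.2 Products after a random rotation

Let $Q_j=\Sigma_j^{-1}$. For an interval $I\subset\{1,\dots,J\}$, let $Y_I$ be the ordered product of $Q_j^{1/2}/b_j$ over $j\in I$. These are the exact matrices of Section 4.1.

**Lemma 2 (Polynomial conditioning).** *Fix $\frac12I\preceq A\preceq\frac32I$ and conjugate it by a Haar orthogonal matrix. With probability at least $1/2$, every interval $I$ satisfies*

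$$\|Y_I\|,\ \|Y_I^{-1}\|\le\rho:=8J^2\sqrt m\,(eJ)^4. \tag{22}$$

*Proof.* The matrix $Q_j$ is the leading $m\times m$ block of the Schur complement of $A_{<j}$ in $A$. This complement has dimension $d_j=(J-j+1)m$, spectrum in $[\frac12,\frac32]$, and an orthogonally invariant law. Its traceless part $M$ satisfies $\|M\|_F^2\le d_j/4$.

Every entry of $M$ has second moment at most $2\mathbb E\|M\|_F^2/d_j^2$. For off-diagonal entries this follows from exchangeability. For diagonal entries it follows from $\mathbb E_v(v^\top Mv)^2=2\|M\|_F^2/(d_j(d_j+2))$, with $v$ uniform on the sphere. The empirical variance $\eta_j$ of the eigenvalues of $Q_j$ is at most $m^{-1}$ times the squared Frobenius norm of the leading block of $M$. Hence

$$\mathbb E\eta_j\le\frac{m}{2d_j}=\frac1{2(J-j+1)}.$$

Put $\tau_j=\operatorname{tr}Q_j/m$ and $\tau_j'=\operatorname{tr}Q_j^{-1}/m$. In terms of the eigenvalues $y_1,\dots,y_m$ of $Q_j$,

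$$1\le\tau_j\tau'_j=1+\frac1{2m^2}\sum_{i,i'}\frac{(y_i-y_{i'})^2}{y_iy_{i'}}\le1+4\eta_j.$$

Thus $\mathbb E\sum_j\log(\tau_j\tau'_j)\le2(1+\log J)$. By Markov's inequality, with probability at least $3/4$,

$$\prod_j\tau_j\tau_j'\le(eJ)^8. \tag{23}$$

Conjugating $A$ by independent Haar rotations of its blocks preserves its law and rotates each $Q_j$ separately. Conditional on all their spectra, the $Q_j$ are therefore independent, with $\mathbb EQ_j=\tau_jI$ and $\mathbb EQ_j^{-1}=\tau'_jI$. Let $X_I$ be the ordered product of the $Q_j^{1/2}$ over $I$. Under this conditioning, integrating one factor at a time gives

$$\mathbb E\|X_I\|_F^2=m\prod_I\tau_j,\qquad \mathbb E\|X_I^{-1}\|_F^2=m\prod_I\tau'_j.$$

Since $b_j^2=e_1^\top Q_je_1$ and $b_j^{-2}\le e_1^\top Q_j^{-1}e_1$, we also have $\mathbb E\prod_Ib_j^2=\prod_I\tau_j$ and $\mathbb E\prod_Ib_j^{-2}\le\prod_I\tau_j'$.

On the event (23), Cauchy–Schwarz now bounds both conditional expectations $\mathbb E\|Y_I^{\pm1}\|$ by $\sqrt m(eJ)^4$. There are at most $2J^2$ such quantities. Markov's inequality and a union bound show that (22) fails with conditional probability at most $1/4$. □

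### C.3 Proof of Theorem 3

Padding changes the dimension by at most a factor of two, so assume $d=Jm$. Note that $\rho\le Cd^7$. Let $\varepsilon=d^{-C_2}$ for a sufficiently large absolute $C_2$.

**Rotations.** The matrices $\frac12I\preceq A\preceq\frac32I$ have an operator-norm $\varepsilon$-net of size at most $(3/\varepsilon)^{d^2}$. Draw $\lceil d^2\log_2(3/\varepsilon)\rceil+1$ independent Haar rotations. By Lemma 2 and a union bound, with positive probability every net point satisfies (22) for at least one of them. Fix such a list. An index takes $O(\log d)$ bits.

**Parameters and calls.** Given $A$, choose a net point $A'$ within distance $\varepsilon$, and a rotation for which $A'$ satisfies (22). Let $Y$ be the full product for $A'$. Round $Y^{-1}$ to a matrix $R$ with $\|R-Y^{-1}\|\le\varepsilon$. Since $\|Y^{\pm1}\|\le\rho$, the matrix $R$ is invertible and takes $O(m^2\log d)$ bits.

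Both $I-A_{\le j}$ and $\frac34\Sigma_j-I$ have norm at most $1/2$, so the series of Section 4.1 converge geometrically. A degree $\ell=O(\log d)$ makes their errors $O(\varepsilon)$. This proves (11).

**Error propagation.** The matrices in (6)–(8) and the scalars $b_j$ are Lipschitz in $A$ in operator norm, with absolute constants. Each of the $2J$ implemented stages for $A$ is therefore a linear map within $C\varepsilon$ of the exact stage for $A'$.

Every product of consecutive exact stages has norm at most $3\rho$. For the pass (7), the bound $\rho$ follows from (22), because each position block is scaled only once. During the pass (8), the covariance of $x$ is block diagonal. It consists of some of the $\Sigma_j$ and a principal submatrix of $A'^{-1}$, so its spectrum stays in $[\frac23,2]$. Consecutive products in that pass thus have norm at most $\sqrt3$.

Let $\Phi'$ be the exact map for $A'$. Expanding the product of the implemented stages gives

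$$\|\Phi-\Phi'\|\le3\rho\big[(1+3C\rho\varepsilon)^{2J}-1\big]=O(J\rho^2\varepsilon).$$

The matrix $\operatorname{diag}(A'^{1/2},Y^{-1})\Phi'$ preserves the standard Gaussian and is therefore orthogonal. Hence $L=\operatorname{diag}(A^{1/2},R)\Phi$ is within $O(J\rho^3\varepsilon)$ of an orthogonal matrix. By (9), $D_\theta$ is the KL divergence of the law of $(x,\bar p)$ from $\pi\otimes r$. For large $C_2$,

$$D_\theta=D_{\rm KL}\big(\mathcal N(0,LL^\top)\,\|\,\mathcal N(0,I)\big)=O(dJ^2\rho^6\varepsilon^2)\le d^{-2}.$$

**Round trip.** For arbitrary energies, (9) shows that the stationary density of $(s,u,p,p')$ is $w_s(u,p)\varphi(u)\varphi(p)\varphi(p')/(Z_-+Z_+)$. Multiplying by (10) gives the accepted density

$$\frac{\min\{w_s(u,p),w_{-s}(u,p')\}\,\varphi(u)\varphi(p)\varphi(p')}{Z_-+Z_+}. \tag{24}$$

It is invariant under $(s,p,p')\mapsto(-s,p',p)$, which exchanges the current and proposed configurations. The kernel is therefore reversible. It uses twice the bits and calls of one path.

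For $E_\pm\in\mathcal G$, choose the parameters above in each region and put $\bar w_\pm=w_\pm/Z_\pm$. Pinsker's inequality gives $\mathbb E(1-\bar w_\pm)_+\le1/d$. Integrating (24) with $s=-$ yields

$$F_\theta\ge\min(\pi_-,\pi_+)\,\mathbb E\min(\bar w_-,\bar w_+)\ge(1-2/d)\min(\pi_-,\pi_+).\qquad\square$$
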